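\documentclass{article}

\usepackage{natbib,amsthm}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newenvironment{prooftitle}[1]
  {\par\medskip\noindent\textsc{Proof #1}.\ }{\hfill$\Box$\par\medskip}

\title{A short proof of the existence and uniqueness of the
  log-concave maximum likelihood estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Consider a random sample of size $n \geq d+1$ from a log-concave
density on $\mathbb{R}^d$.  Cule, Samworth and Stewart showed that,
almost surely, exactly one log-concave density maximises the
likelihood.  We give a one-page proof.  By adding a fictitious
observation to the sample, we see that the supremum of a log-concave
density multiplied by its likelihood is at most a constant.  A
maximiser is then obtained as the pointwise lower limit of a
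maximising sequence, which need only converge at the $n$ observations.
Existence therefore requires no reduction to a finite-dimensional
problem and no selection theorem for concave functions.  Uniqueness at
every point, and the `tent' structure of the estimator, follow
together, without the continuity and closure theorems of convex
analysis.  The existence argument also extends to the log-concave
projection of a general distribution.

\bigskip
\noindent {\bf Keywords:} Fatou's lemma, log-concavity, maximum
likelihood estimation, nonparametric density estimation, tent function
\end{abstract}

\section{Introduction}
\label{Sec:Intro}

The use of a shape constraint in place of a smoothing parameter goes
back to \citet{Grenander1956}, who maximised the likelihood over
decreasing densities on a half-line.  For observations
$X_1,\ldots,X_n$ in $\mathbb{R}^d$, a leading constraint of this kind
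is log-concavity; see \citet{Samworth2025} for a survey.  The
multivariate theory starts from Theorem~2 of \citet{CSS2008}, which
says that if $n \geq d+1$, then with probability one the likelihood
\[
L(f) = \prod_{i=1}^n f(X_i)
\]
has a unique maximiser $\hat{f}_n$ among log-concave densities.  A
proof has three difficulties to overcome.  It must prevent a
maximising sequence from forming spikes, it must extract a limit from
an infinite-dimensional class, and it must determine the maximiser on
the boundary of its support, where a log-concave function can be
discontinuous.

In this paper, we give an elementary proof in which each of these
difficulties takes a few lines.  After recording some immediate
consequences of the definitions in Section~\ref{Sec:Properties}, we
argue in Section~\ref{Sec:ExistUnique} as follows.
\begin{enumerate}
\item Add an arbitrary point $u$ to the sample, and let the least
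likely observation move over the convex hull of the data.  The mean of
these $n+1$ points sweeps out a set of fixed volume, on which $f^{n+1}
\geq f(u)L(f)$.  Hence $f(u)L(f)$ is bounded, and spikes cannot form.
\item A maximising sequence does not have to converge anywhere except
at the observations.  Its pointwise lower limit is log-concave in any
case, and has integral at most one by Fatou's lemma.
\item Any maximiser $g$ lies below the `tent' spanned by any other
maximiser $f$, and this tent lies below $f$.  The same comparison
covers points inside, outside and on the boundary of the convex hull.
\end{enumerate}
In Section~\ref{Sec:Further}, which is not needed for the main
theorem, we recover the convex programme used to compute $\hat{f}_n$,
and carry the existence proof over to general distributions.

For univariate data, existence and uniqueness were established by
\citet{Walther2002}, \citet{PWM2007} and \citet{DumbgenRufibach2009}.
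The multivariate proof of \citet{CSS2008} introduces a penalised
likelihood, reduces the problem to the finite-dimensional family of
tent functions, and shows that the criterion is continuous and
coercive there.  It calls on six results of \citet{Rockafellar1997},
concerning convex hulls, continuity, closures and directions of
increase.  \citet[Theorems~2.1 and~4.1]{KoenkerMizera2010} treat a
wider family of criteria, again after a reduction to tent functions.
\citet[Theorem~2.2]{DSS2011} allow general distributions, using a
volume bound for level sets and a selection theorem for concave
functions (their Lemmas~4.1 and~4.2).  These last two papers work with
semi-continuous versions.

Our proof owes three things to \citet{CSS2008}: the tent functions,
the use of a geometric mean to obtain uniqueness almost everywhere,
and the idea of integrating over a shrunken copy of the convex hull.
Their copy is placed at the highest observation and scaled by a factor
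that depends on $f$, which leads to an asymptotic comparison of the
largest and smallest values of $f$ at the data; a quantitative
comparison of this type is Lemma~3.3 of \citet{DiakonikolasEtAl2018}.
Our copy has a fixed size, and is placed so that the likelihood itself
appears as the lower bound.  Applying Fatou's lemma to a maximising
sequence is of course classical, but we have not seen it observed that
the lower limit removes the need for both the finite-dimensional
reduction and the selection theorem.

Section~\ref{Sec:Discussion} contains some closing remarks.
Appendix~\ref{Sec:Glossary} states the definitions and results from
analysis that we use.  The main theorem is proved in full in the text,
and the remaining proofs are in Appendix~\ref{Sec:Proofs}.

\section{Log-concave functions: notation and properties}
\label{Sec:Properties}

A function $f:\mathbb{R}^d \rightarrow [0,\infty)$ is
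\emph{log-concave} if $\log f$ is concave, or equivalently if
\begin{equation}
\label{Eq:Jensen}
f\biggl(\sum_{j=1}^m \lambda_j x_j\biggr) \geq \prod_{j=1}^m
f(x_j)^{\lambda_j}
\end{equation}
for all points $x_1,\ldots,x_m$ and all positive weights
$\lambda_1,\ldots,\lambda_m$ that sum to one.  No semi-continuity is
assumed.  We write $\mu$ for Lebesgue measure on $\mathbb{R}^d$, and
$\int f$ for $\int_{\mathbb{R}^d} f \, d\mu$.  If $C_n$ denotes the
convex hull of $X_1,\ldots,X_n$, then~(\ref{Eq:Jensen}) gives
\begin{equation}
\label{Eq:Min}
f(x) \geq \min_i f(X_i) \quad \text{for all $x \in C_n$}.
\end{equation}
For $y \in \mathbb{R}^n$, let $K_y \subseteq \mathbb{R}^{d+1}$ be the
convex hull of $(X_1,y_1),\ldots,(X_n,y_n)$.  The \emph{tent function}
$\bar{h}_y$ is the roof of this compact set: $\bar{h}_y(x) =
\max\{s:(x,s) \in K_y\}$ for $x \in C_n$, and $\bar{h}_y(x) = -\infty$
otherwise.

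\begin{prop}
\label{Prop:Properties}
\begin{enumerate}
\item[(a)] If $f_1,f_2,\ldots$ are log-concave and uniformly bounded,
then $\liminf_k f_k$ is log-concave.
\item[(b)] Among concave functions $h$ with $h(X_i) \geq y_i$ for
every $i$, the smallest is $\bar{h}_y$.  For each $s \in \mathbb{R}$,
the set $\{\bar{h}_y \geq s\}$ is compact.
\end{enumerate}
\end{prop}

Part~(a) is used for existence, and part~(b) only for uniqueness and
structure.

\section{Existence, uniqueness and tent structure}
\label{Sec:ExistUnique}

We write $\mathcal{F}_0$ for the set of log-concave functions $f$ on
$\mathbb{R}^d$ with $\int f = 1$.  Two members of $\mathcal{F}_0$
count as different if they differ at even one point.

\begin{thm}
\label{Thm:ExistUnique}
Let $X_1,\ldots,X_n$ be points of $\mathbb{R}^d$ with $\mu(C_n) > 0$.
Then exactly one function $\hat{f}_n$ maximises $L$ over
$\mathcal{F}_0$, and $\log \hat{f}_n = \bar{h}_{y^*}$, where $y_i^* =
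\log \hat{f}_n(X_i)$.  In particular, this holds with probability one
for a random sample of size $n \geq d+1$ from any $f_0 \in
\mathcal{F}_0$, or indeed from any Lebesgue density.
\end{thm}

\begin{prooftitle}{of Theorem~\ref{Thm:ExistUnique}}
For a random sample and $k \leq d$, the affine hull of
$X_1,\ldots,X_k$ is a null set, so it almost surely misses $X_{k+1}$.
Thus $\mu(C_n) > 0$ almost surely, and it suffices to prove the
deterministic statement.

Let $\mathcal{G}$ be the set of log-concave functions $f$ with $\int f
\leq 1$.  By a \emph{maximiser} we mean a maximiser of $L$ over
$\mathcal{G}$.

\medskip
\noindent (i) \emph{For every $f \in \mathcal{G}$ and $u \in
\mathbb{R}^d$,}
\begin{equation}
\label{Eq:Key}
\{f(u)L(f)\}^{1/(n+1)} \leq \frac{(n+1)^d}{\mu(C_n)} \int f.
\end{equation}
Label the observations so that $f(X_1) = \min_i f(X_i)$.  For $x \in
C_n$, (\ref{Eq:Jensen}) and~(\ref{Eq:Min}) give
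\[
f\biggl(\frac{u + x + X_2 + \cdots + X_n}{n+1}\biggr)^{n+1} \geq
f(u)f(x)f(X_2)\cdots f(X_n) \geq f(u)L(f).
\]
As $x$ ranges over $C_n$, the argument on the left ranges over a set
of measure $\mu(C_n)/(n+1)^d$.  Integrating $f$ over this set
yields~(\ref{Eq:Key}).

\medskip
\noindent (ii) \emph{A maximiser exists, and every maximiser is a
density.}  The uniform density on $C_n$ has positive likelihood, so
there are $f_k \in \mathcal{G}$ with $0 < L(f_1) \leq L(f_k)
\rightarrow \sup_{\mathcal{G}} L$.  By~(\ref{Eq:Key}), the $f_k$ are
uniformly bounded.  Pass to a subsequence along which the vector
$(f_k(X_1),\ldots,f_k(X_n))$ converges, and put
\[
f = \liminf_{k \rightarrow \infty} f_k.
\]
Then $f \in \mathcal{G}$, by Proposition~\ref{Prop:Properties}(a) and
Fatou's lemma, and $L(f) = \lim_k L(f_k)$.  So $f$ is a maximiser.
Any maximiser $g$ has $\int g > 0$, by~(\ref{Eq:Key}) with $u = X_1$,
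and then $\int g = 1$, since otherwise $g/\int g$ would have a larger
likelihood.  It follows that $L$ has the same maximisers over
$\mathcal{G}$ as over $\mathcal{F}_0$.

\medskip
\noindent (iii) \emph{The maximiser is unique, and its logarithm is a
tent function.}  Let $f$ and $g$ be maximisers, and put $y_i = \log
f(X_i)$ and $t = \exp(\bar{h}_y)$.  By
Proposition~\ref{Prop:Properties}(b), $t$ is log-concave and $t \leq
f$, with equality at the observations, so $t$ is a maximiser.  So is
$\sqrt{tg}$, since it is log-concave, is at most $(t+g)/2$ and has the
same likelihood.  By~(ii),
\[
\int \bigl(\sqrt{t} - \sqrt{g}\bigr)^2 = \int t + \int g - 2\int
\sqrt{tg} = 1 + 1 - 2 = 0,
\]
so $g = t$ almost everywhere.

Suppose that $t(u) < c < g(u)$ for some $u \in \mathbb{R}^d$ and $c >
0$.  For small $\epsilon > 0$, the set $(1-\epsilon)u + \epsilon C_n$
misses the compact set $\{t \geq c\}$.  By~(\ref{Eq:Jensen})
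and~(\ref{Eq:Min}), on $(1-\epsilon)u + \epsilon C_n$ we also have
\[
g \geq g(u)^{1-\epsilon}\bigl\{\min_i g(X_i)\bigr\}^{\epsilon} > c
\]
when $\epsilon$ is small, because every $g(X_i)$ is positive.  Thus $g
> t$ on a set of positive measure, a contradiction.  Hence $g \leq t
\leq f$ everywhere.  Exchanging the roles of $f$ and $g$ gives $f \leq
g$, so $f = g = t$.
\end{prooftitle}

\section{Computation and general distributions}
\label{Sec:Further}

\subsection{The convex programme}

\citet{CSS2008} compute the estimator by minimising
\[
\sigma(y) = -\frac{1}{n}\sum_{i=1}^n y_i + \int \exp(\bar{h}_y),
\qquad y \in \mathbb{R}^n.
\]
No penalised criterion appeared in Section~\ref{Sec:ExistUnique}, but
the properties of $\sigma$ on which their algorithm relies (their
Theorem~3) follow quickly, and the data need not be in general
position.

\begin{thm}
\label{Thm:sigma}
If $\mu(C_n) > 0$, then $\sigma$ is convex, and the vector $y^*$ of
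Theorem~\ref{Thm:ExistUnique} is its only minimiser.
\end{thm}

\subsection{Log-concave projection}

Because steps~(i) and~(ii) make no use of tent functions, they are not
tied to finite samples.  For a Borel probability measure $P$ on
$\mathbb{R}^d$, let $\ell_P(f) = \int \log f \, dP$.  We obtain a new
proof of the central assertion of Theorem~2.2 of \citet{DSS2011}.

\begin{thm}
\label{Thm:Projection}
Suppose that $\int \|x\| \, dP(x) < \infty$ and that $P(H) < 1$ for
every hyperplane $H$.  Then $\ell_P$ attains a finite maximum over the
Borel measurable members of $\mathcal{F}_0$, and any two maximisers
agree $\mu$-almost everywhere.
\end{thm}

In the proof, step~(i) is averaged over samples from $P$, and the
Bolzano--Weierstrass theorem in step~(ii) is replaced by
\emph{Koml\'os's theorem}.  Passing to almost surely convergent convex
combinations is a familiar device in other optimisation problems,
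e.g.\ \citet{KramkovSchachermayer1999}.

\section{Concluding discussion}
\label{Sec:Discussion}

We have seen that the existence of the log-concave maximum likelihood
estimator rests on the inequality~(\ref{Eq:Key}) and on the stability
of log-concavity under lower limits.  The polyhedral nature of the
problem enters only at the end, in passing from uniqueness almost
everywhere to uniqueness everywhere.  Two questions that we have not
addressed are:
\begin{enumerate}
\item[(i)] Finding the best constant in~(\ref{Eq:Key}) for given $n$
and $d$, and the configurations of points that are extremal.
\item[(ii)] Adapting the argument to log-concave densities that
factorise over a graph, where \citet{KubjasEtAl2022} prove existence
and uniqueness for chordal graphs and conjecture that chordality is
unnecessary.
\end{enumerate}

\appendix

\section{Glossary of terms and results from analysis}
\label{Sec:Glossary}

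We call $h:\mathbb{R}^d \rightarrow [-\infty,\infty)$ \emph{concave}
if the set $\{(x,s) \in \mathbb{R}^d \times \mathbb{R}: s \leq h(x)\}$
is convex, and we take $\log 0 = -\infty$.  A log-concave function has
convex upper level sets, and so is Lebesgue measurable.

\emph{Fatou's lemma} states that $\int \liminf_k \xi_k \, d\nu \leq
\liminf_k \int \xi_k \, d\nu$ for any measure $\nu$ and any
non-negative measurable functions $\xi_k$.

\emph{Koml\'os's theorem} \citep{Komlos1967} states that if $P$ is a
probability measure and $\sup_k \int |\xi_k| \, dP < \infty$, then
there is a subsequence $(\xi_{k_j})$ whose averages $m^{-1}\sum_{j=1}^m
\xi_{k_j}$ converge $P$-almost everywhere to an integrable function.
It is used only for Theorem~\ref{Thm:Projection}.

\section{Proofs}
\label{Sec:Proofs}

\begin{prooftitle}{of Proposition~\ref{Prop:Properties}}
(a) Inequality~(\ref{Eq:Jensen}) is preserved by pointwise infima and
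by finite pointwise limits, and $\liminf_k f_k = \lim_m \inf_{k \geq
m} f_k$.

(b) The function $\bar{h}_y$ is concave because $K_y$ is convex, and
$\bar{h}_y(X_i) \geq y_i$.  If $h$ is concave and $h(X_i) \geq y_i$
for every $i$, then the convex set $\{(x,s): s \leq h(x)\}$ contains
$K_y$, so $h \geq \bar{h}_y$.  Finally, $\{\bar{h}_y \geq s\}$ is the
projection onto $\mathbb{R}^d$ of the compact set $K_y \cap
(\mathbb{R}^d \times [s,\infty))$.
\end{prooftitle}

\begin{prooftitle}{of Theorem~\ref{Thm:sigma}}
For $x \in C_n$, the value $\bar{h}_y(x)$ is the maximum of $\sum_i
\lambda_i y_i$ over all ways of writing $x$ as a convex combination
$\sum_i \lambda_i X_i$.  It is therefore convex in $y$, and hence so
is $\sigma$.  Let $Z = \int \exp(\bar{h}_y) \in (0,\infty)$.  Since
$\exp(\bar{h}_y)/Z \in \mathcal{F}_0$,
\[
\sum_{i=1}^n y_i \leq \sum_{i=1}^n \bar{h}_y(X_i) \leq n\log Z +
\sum_{i=1}^n y_i^*.
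\]
As $\int \exp(\bar{h}_{y^*}) = 1$, we deduce that $\sigma(y) -
\sigma(y^*) \geq Z - 1 - \log Z \geq 0$.  Equality throughout requires
that $Z = 1$, that $y_i = \bar{h}_y(X_i)$ for every $i$ and, by
Theorem~\ref{Thm:ExistUnique}, that $\exp(\bar{h}_y) = \hat{f}_n$.
Together these give $y = y^*$.
\end{prooftitle}

\begin{prooftitle}{of Theorem~\ref{Thm:Projection}}
All functions in this proof are Borel measurable.  Let
$X_1,\ldots,X_{d+1}$ be affinely independent points with convex hull
$C$, and let $N > d+1$ be an integer.  Repeating step~(i) with $N-d-1$
copies of $u$ in place of one gives, for $f \in \mathcal{G}$,
\begin{equation}
\label{Eq:KeyN}
\biggl\{f(u)^{N-d-1}\prod_{i=1}^{d+1} f(X_i)\biggr\}^{1/N} \leq
\frac{N^d}{\mu(C)} \int f.
\end{equation}
If $f \in \mathcal{F}_0$, the points can be chosen in $\{f > 0\}$.
Thus $M_f = \sup \log f$ is finite, and $\ell_P(f) \in
[-\infty,\infty)$ is well defined.

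Now draw $X_1,\ldots,X_{d+1}$ independently from $P$.  Each has
positive conditional probability of missing the affine hull of its
predecessors, so there is $v > 0$ such that the event $A = \{\mu(C)
\geq v\}$ has probability $p > 0$.  Fix $N$ with $Np > d+1$, and let
$c = \log(N^d/v)$.  For $f \in \mathcal{F}_0$, the sum $\sum_i \{\log
f(X_i) - M_f\}$ is never positive, and by~(\ref{Eq:KeyN}) it is at
most $N(c - M_f)$ on $A$.  Taking expectations,
\begin{equation}
\label{Eq:Average}
(d+1)\ell_P(f) + (Np - d - 1)M_f \leq Npc.
\end{equation}

The density proportional to $e^{-\|x\|}$ has $\ell_P > -\infty$, so
there are $f_k \in \mathcal{F}_0$ with $-\infty < \ell_P(f_1) \leq
\ell_P(f_k) \rightarrow \ell^* = \sup_{\mathcal{F}_0} \ell_P$.
By~(\ref{Eq:Average}), the functions $\log f_k$ have a common upper
bound $M$.  Hence $\ell^*$ is finite, and $\int |M - \log f_k| \, dP
\leq M - \ell_P(f_1)$.  By Koml\'os's theorem, we may pass to a
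subsequence such that the geometric means $g_k = (f_1 \cdots
f_k)^{1/k}$ converge $P$-almost everywhere.  These belong to
$\mathcal{G}$ by the arithmetic--geometric mean inequality, are
bounded by $e^M$, and satisfy $\ell_P(g_k) \rightarrow \ell^*$.  As in
step~(ii), $f = \liminf_k g_k$ belongs to $\mathcal{G}$.  Fatou's
lemma under $P$, applied to $M - \log g_k$, gives $\ell_P(f) \geq
\ell^*$.

Finally, let $g$ be any bounded member of $\mathcal{G}$ with
$\ell_P(g) \geq \ell^*$.  It is positive $P$-almost everywhere, so
(\ref{Eq:KeyN}) on the event $A$ shows that $\int g > 0$.  Then
$\ell^* \geq \ell_P(g/\int g) \geq \ell^* - \log \int g$, so $\int g =
1$.  Taking $g = f$ proves existence.  If $\tilde{f}$ is another
maximiser, taking $g = (f\tilde{f})^{1/2}$ gives $\int (f^{1/2} -
\tilde{f}^{1/2})^2 = 0$.
\end{prooftitle}

\end{document}
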